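\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bS}{{\bf \Sigma}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Eigenspace stability: an elementary proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the formula of Allez and Bouchaud for the overlap distance between an eigenspace of a symmetric matrix $\bH_0$ and a larger eigenspace of $\bH_0+\varepsilon\bW$. The exact overlaps and their first order approximations solve two linear equations of the same form, and we subtract one from the other. The resulting deterministic inequality gives the formula at fixed size $N$. It also gives its large $N$ version, almost surely and however slowly $\varepsilon\to0$, when $\bW$ is a GOE matrix, the limiting spectral measure of $\bH_0$ has no atoms, and the margin between the two spectral windows is fixed and positive. In the latter setting we also determine the limiting distribution of the rescaled singular values of the overlap matrix. The scalar equation originally proposed for it gives the right mean but, outside trivial cases, too small a variance. We prove the equation that replaces it.
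\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The eigenvectors of a large symmetric matrix $\bH_0$ are far more fragile than its eigenvalues. Once the entries of a random perturbation $\varepsilon\bW$ exceed the level spacing, neighbouring eigenvectors mix and the Rayleigh--Schr\"odinger expansion no longer describes them. In applications, however, the object of interest is often a subspace: the occupied states of a Fermi gas \cite{Anderson}, or the main risk directions of a covariance matrix. Mixing inside such a subspace is harmless. Only the part that leaks out matters.

Allez and Bouchaud \cite{AB} measure this leak as follows. Let $V_0$ be the eigenspace of $\bH_0$ for a window $[a,b]$, of dimension $P$. Let $V_1$ be the eigenspace of $\bH_0+\varepsilon\bW$ for a wider window $J$. Their overlap distance $D(V_0,V_1)$ is the average of $-\ln s$ over the singular values $s$ of the matrix of scalar products between the two eigenbases. Their central result \cite[Eq.~(2.8)]{AB} is that, to second order in $\varepsilon$,
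\begin{equation}\label{main}
D(V_0,V_1)\approx\frac{\varepsilon^2}{2P}\sum_{\lambda_i\in[a,b]}\ \sum_{\lambda_\ell\notin J}\frac{W_{\ell i}^2}{(\lambda_\ell-\lambda_i)^2}\,,
\end{equation}
where the $\lambda_i$ are the eigenvalues of $\bH_0$ and $\bW$ is written in the eigenbasis of $\bH_0$. If $\bW$ is a large $N\times N$ matrix from the Gaussian Orthogonal Ensemble (GOE), and $J=[a-\delta,b+\delta]$ with $\delta>0$, the sum becomes a double integral against the density of states \cite[Eq.~(3.4)]{AB}.

The derivation in \cite{AB} expands each eigenvector to second order and then observes that the small denominators cancel. It requires $\varepsilon\ll N^{-1/2}$, and the formula was conjectured there to survive for all $\varepsilon\ll1$. The same authors treated this wider regime in \cite[Section~7]{AB2}, which is the closest earlier work. They first obtain the limiting mean squared overlaps at fixed $\varepsilon$. This step combines a theorem of Shlyakhtenko \cite{Shl}, the method of Ledoit and P\'ech\'e \cite{LP} and Biane's regularity results for free convolution \cite{Biane}. They then expand these overlaps for small $\varepsilon$ to estimate a determinant. For non-Gaussian perturbations with $\varepsilon\ll N^{-1/2}$, locally averaged overlaps were obtained in \cite{BEM} from a resolvent expansion and the Helffer--Sj\"ostrand formula.

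Our proof needs neither an expansion of eigenvectors nor the solution of the problem at fixed $\varepsilon$. It starts from the linear equation behind the $\sin\Theta$ theorem of Davis and Kahan \cite{DK} (see also \cite{LW} for exact $\sin\Theta$ formulas). We compare this equation with its analogue at $\varepsilon=0$, in the Frobenius norm, where a few eigenvalues crossing the ends of $J$ cost little. One page of linear algebra then gives \eqref{main} with an explicit error term, for arbitrary symmetric matrices with $\varepsilon\|\bW\|\le\delta/2$. For the GOE, it remains only to bound $\|\bW\|$ and to apply Chebyshev's inequality.

A second statement is called central in \cite{AB}: a scalar equation, their Eq.~(3.9), for the limiting distribution of all the singular values. That equation cannot be proved as it stands, because it is not exact. We show this, and we prove the correct equation for fixed $\delta>0$ and any $\varepsilon\to0$. It is the equation of Girko \cite{Girko} (see also \cite{HLN}) for a Gram matrix with variance profile $(x-y)^{-2}$.

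Section~\ref{sec:tools} contains the deterministic inequality and the formula at fixed $N$. In Section~\ref{sec:GOE} we turn to GOE perturbations, first for the distance and then for the full distribution. The proof of the distance formula is complete at the end of Section~\ref{sec:dist}. Two Gaussian computations, needed only for the full distribution, are carried out in the appendices.

\section{Overlap matrices and a perturbation bound}\label{sec:tools}

Let $\bH_0$ and $\bW$ be real symmetric $N\times N$ matrices,\footnote{The perturbation is called ${\bf P}$ in \cite{AB}. Equation numbers from that paper refer to its arXiv version.} let $\varepsilon>0$, and put
\[
\bH_1=\bH_0+\varepsilon\bW .
\]
We choose orthonormal eigenbases $(\phi_i^0)$ of $\bH_0$ and $(\phi_j^1)$ of $\bH_1$. We write $\lambda_i$ for the eigenvalue of $\phi_i^0$, and $W_{\ell i}=\langle\phi_\ell^0|\bW|\phi_i^0\rangle$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $w=\|\bW\|$. We shall use repeatedly that $\|ABC\|_F\le\|A\|\,\|B\|_F\|C\|$.

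Fix $a\le b$, a margin $\delta>0$ and a compact interval $J\supset[a-\delta,b+\delta]$. Set
\[
\cI=\{i:\lambda_i\in[a,b]\},\qquad \cL=\{\ell:\lambda_\ell\notin J\},
\]
and assume that $P=|\cI|\ge1$. The space $V_0$ is spanned by the $\phi_i^0$ with $i\in\cI$. The space $V_1$, of dimension $Q$, is spanned by the $\phi_j^1$ whose eigenvalue lies in $J$. The $Q\times P$ overlap matrix $\bG$ has entries $\langle\phi_j^1|\phi_i^0\rangle$. As in \cite{AB}, we define
\[
D=D(V_0,V_1)=-\frac1{2P}\ln\det\bG^\dagger\bG\in[0,\infty],
\qquad
\bS=\frac{\bI-\bG^\dagger\bG}{\varepsilon^2}\,.
\]
We want to compare $\bS$ with the $P\times P$ matrix
\[
\Sigma^0_{ij}=\sum_{\ell\in\cL}\frac{W_{\ell i}W_{\ell j}}{(\lambda_\ell-\lambda_i)(\lambda_\ell-\lambda_j)}\,,\qquad i,j\in\cI .
\]
The error will be governed by the eigenvalues close to the two endpoints of $J$. To count them, we put
\[
R=\frac{b-a}2+\delta,\qquad d_\ell=\min\big(R,\dist(\lambda_\ell,\partial J)\big),\qquad
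\theta^2=\frac1P\sum_{\ell=1}^N\min\Big(1,\frac{\varepsilon^2w^2}{d_\ell^2}\Big),
\]
where a term with $d_\ell=0$ equals $1$.

\begin{theorem}\label{thm:det}
We have $\|\bS\|\le w^2/\delta^2$, $\|\bS^0\|\le w^2/\delta^2$ and
\begin{equation}\label{boundS}
\frac1{\sqrt P}\,\|\bS-\bS^0\|_F\le\frac{4Rw^2}{\delta^3}\,\theta .
\end{equation}
If moreover $\varepsilon w\le\delta/2$, then
\begin{equation}\label{boundD}
\boxed{\ \bigg|\frac{D}{\varepsilon^2}-\frac1{2P}\sum_{i\in\cI}\sum_{\ell\in\cL}\frac{W_{\ell i}^2}{(\lambda_\ell-\lambda_i)^2}\bigg|
\le\frac{2Rw^2}{\delta^3}\,\theta+\frac{\varepsilon^2w^4}{2\delta^4}\,.\ }
\end{equation}
\end{theorem}

\begin{proof}
After a shift of the spectrum, $[a,b]=[-h,h]$ and $R=h+\delta$. Let $g(y)=1/y$ for $y\notin J$ and $g(y)=0$ for $y\in J$. The matrices $T_0=g(\bH_0)$ and $T_1=g(\bH_1)$ have norm at most $1/R$. Let $U$ be the $N\times P$ matrix with columns $\phi_i^0$, $i\in\cI$. Then $\bH_0U=U\Lambda$, with $\Lambda$ diagonal and $\|\Lambda\|\le h$.

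\smallskip
\emph{Step 1: two equations.} The matrix $\Pi=T_1\bH_1$ is the orthogonal projector onto $V_1^\perp$. Let $X=\Pi U/\varepsilon$, and let $Y$ be the $N\times P$ matrix whose $i$th column is $\sum_{\ell\in\cL}W_{\ell i}(\lambda_\ell-\lambda_i)^{-1}\phi_\ell^0$. Since $\bG^\dagger\bG=U^\dagger(\bI-\Pi)U$, we have $\bS=X^\dagger X$. Also $\bS^0=Y^\dagger Y$. Moreover,
\begin{equation}\label{two}
X=T_1(X\Lambda+\bW U),\qquad Y=T_0(Y\Lambda+\bW U).
\end{equation}
To get the first equation, multiply $\bH_1U=U\Lambda+\varepsilon\bW U$ on the left by $T_1/\varepsilon$ and use $T_1=T_1\Pi$. The second is the identity $\frac1{y-x}=\frac1y\big(\frac x{y-x}+1\big)$, read entry by entry.

\smallskip
\emph{Step 2: subtraction.} By \eqref{two}, $R\|X\|\le h\|X\|+w$, that is, $\|X\|\le w/\delta$. (This is the Davis--Kahan bound.) Likewise $\|Y\|\le w/\delta$. This proves the two norm bounds, and gives $\|Y\Lambda+\bW U\|\le Rw/\delta$. Now subtract:
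\[
X-Y=T_1(X-Y)\Lambda+(T_1-T_0)(Y\Lambda+\bW U).
\]
The first term on the right has Frobenius norm at most $(h/R)\|X-Y\|_F$, and $1-h/R=\delta/R$. Hence $\|X-Y\|_F\le(R^2w/\delta^2)\|T_1-T_0\|_F$, and
\begin{equation}\label{step2}
\|\bS-\bS^0\|_F\le(\|X\|+\|Y\|)\,\|X-Y\|_F\le\frac{2R^2w^2}{\delta^3}\,\|T_1-T_0\|_F .
\end{equation}

\smallskip
\emph{Step 3: $T_1$ is close to $T_0$.} For every real $y$,
\[
|g(y)-g(\lambda_\ell)|\le\frac2R\min\Big(1,\frac{|y-\lambda_\ell|}{d_\ell}\Big).
\]
If $|y-\lambda_\ell|\ge d_\ell$, this follows from $|g|\le1/R$. Otherwise $g$ has no jump between $y$ and $\lambda_\ell$, and $|g'|\le1/R^2\le1/(Rd_\ell)$ there. Since $\|(\bH_1-\lambda_\ell)\phi_\ell^0\|=\varepsilon\|\bW\phi_\ell^0\|\le\varepsilon w$, the spectral theorem gives
\[
\|(T_1-T_0)\phi_\ell^0\|=\big\|\big(g(\bH_1)-g(\lambda_\ell)\big)\phi_\ell^0\big\|\le\frac2R\min\Big(1,\frac{\varepsilon w}{d_\ell}\Big).
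\]
Summing the squares over $\ell$ yields $\|T_1-T_0\|_F\le2\theta\sqrt P/R$. With \eqref{step2}, this proves \eqref{boundS}.

\smallskip
\emph{Step 4: the logarithm.} We have $D=-\frac1{2P}\tr\ln(\bI-\varepsilon^2\bS)$, and $0\le-\ln(1-u)-u\le u^2$ for $0\le u\le1/2$. So, if $\varepsilon w\le\delta/2$,
\begin{equation}\label{log}
0\le\frac D{\varepsilon^2}-\frac{\tr\bS}{2P}\le\frac{\varepsilon^2w^4}{2\delta^4}\,.
\end{equation}
As $|\tr(\bS-\bS^0)|\le\sqrt P\,\|\bS-\bS^0\|_F$, inequality \eqref{boundD} follows.
\end{proof}

At fixed $N$ we recover Eqs.~(2.6)--(2.8) of \cite{AB}, in which the two spaces are specified by indices.

\begin{cor}\label{cor:fixed}
Fix $\bW$ and $\bH_0$, with $\lambda_1>\dots>\lambda_N$, and order the eigenvalues of $\bH_1$ decreasingly. Let $0\le p\le q$ and $q<k\le N-q$. Let $V_0$ be spanned by the $\phi_i^0$ with $|i-k|\le p$, and $V_1$ by the $\phi_j^1$ with $|j-k|\le q$. Then, as $\varepsilon\to0$, we have $\bS=\bS^0+O(\varepsilon)$ with $\cL=\{\ell:|\ell-k|>q\}$, and
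\[
D(V_0,V_1)=\frac{\varepsilon^2}{2P}\sum_{|i-k|\le p}\ \sum_{|\ell-k|>q}\frac{W_{\ell i}^2}{(\lambda_\ell-\lambda_i)^2}+O(\varepsilon^3).
\]
\end{cor}

\begin{proof}
Take $[a,b]=[\lambda_{k+p},\lambda_{k-p}]$. Choose $J$ containing $\lambda_{k+q},\dots,\lambda_{k-q}$ in its interior and no other $\lambda_\ell$, and then choose $\delta$ small. Eigenvalues are continuous in $\varepsilon$, so $J$ selects the space $V_1$ for small $\varepsilon$. All the $d_\ell$ are positive, so $\theta=O(\varepsilon)$.
\end{proof}

\section{Eigenspace stability under a GOE perturbation}\label{sec:GOE}

We now let $N\to\infty$, with $a<b$ and $\delta>0$ fixed and $J=[a-\delta,b+\delta]$. The following assumptions hold in this section and in the appendices.
\begin{itemize}
\item The matrices $\bH_0$ are deterministic, and $\rho_N=\frac1N\sum_i\delta_{\lambda_i}$ converges weakly to a probability measure $\rho$ without atoms, with $N_a^b:=\rho([a,b])>0$.
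\item The matrix $\bW$ is in the GOE. Its entries are centered Gaussian and independent up to symmetry, with variance $1/N$ off the diagonal and $2/N$ on it.
\item The sequence $\varepsilon=\varepsilon_N>0$ tends to $0$, at an arbitrary rate.
\end{itemize}
In particular $P/N\to N_a^b$.

\begin{rem}
By conditioning, the results apply to a random $\bH_0$ independent of $\bW$, provided $\rho_N\to\rho$ almost surely. Expectations are then taken over $\bW$ alone. This covers the model of \cite{AB}, where $\bH_0$ is in the GOE and $\rho$ is the semicircle law on $[-2,2]$. It also covers the general densities allowed in \cite[Remark~3.1]{AB}.
\end{rem}

We use two standard facts on the GOE. First, its law is orthogonally invariant. So the $W_{\ell i}$ with $\ell\in\cL$ and $i\in\cI$ are independent centered Gaussian variables of variance $1/N$. Second, $\mathbb P(w\ge2+u)\le2e^{-Nu^2/4}$ for $u>0$ \cite[Theorem~II.11]{DS}. So $\limsup w\le2$ almost surely, and each moment of $w$ is bounded in $N$.

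For $0<\eta\le R$, the definition of $\theta$ gives
\[
\theta^2\le\frac NP\Big(\rho_N\{x:\dist(x,\partial J)\le\eta\}+\frac{\varepsilon^2w^2}{\eta^2}\Big).
\]
Let $N\to\infty$ and then $\eta\to0$. Since $\rho$ has no atoms,
\begin{equation}\label{theta}
\theta\to0\quad\text{almost surely.}
\end{equation}

\subsection{Distance between the initial and perturbed eigenspaces}\label{sec:dist}

We write $\kappa(x,y)=(x-y)^{-2}$ for $x\in[a,b]$ and $y\notin J$, so that $\kappa\le\delta^{-2}$. The next statement is \cite[Eq.~(3.4)]{AB}, with no relation imposed between $\varepsilon$ and $N$.

\begin{theorem}\label{thm:D}
Under the assumptions of this section, almost surely,
\begin{equation}\label{limitD}
\frac{D(V_0,V_1)}{\varepsilon^2}\longrightarrow\frac1{2N_a^b}\int_a^b\int_{J^c}\frac{\rho(\dd y)\,\rho(\dd x)}{(x-y)^2}\,.
\end{equation}
The quantity $\varepsilon^{-2}\,\E\min(D,1)$ has the same limit.
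\end{theorem}

\begin{proof}
By \eqref{boundD} and \eqref{theta}, we may replace $D/\varepsilon^2$ by
\[
\frac1{2P}\sum_{i\in\cI}\sum_{\ell\in\cL}\kappa(\lambda_i,\lambda_\ell)\,W_{\ell i}^2 .
\]
This sum has mean $\frac N{2P}\iint_{[a,b]\times J^c}\kappa\,\dd\rho_N\,\dd\rho_N$. The mean tends to the right side of \eqref{limitD}, because $\kappa\,{\bf 1}_{[a,b]\times J^c}$ is bounded and continuous $\rho\otimes\rho$-almost everywhere. The terms are independent, so the variance is at most $1/(2PN\delta^4)=O(N^{-2})$. Chebyshev's inequality and the Borel--Cantelli lemma give \eqref{limitD}.

Next, $\varepsilon^{-2}\min(D,1)\le4w^2/\delta^2$. This follows from \eqref{log} if $\varepsilon w\le\delta/2$, and is trivial otherwise. The variables $\varepsilon^{-2}\min(D,1)$ are thus bounded in $L^2$. They have the almost sure limit \eqref{limitD}, so their means converge to it.
\end{proof}

\begin{rem}
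The mean distance of \cite{AB,AB2} has to be understood with some truncation. Indeed, for all $N$ and $\varepsilon$, the spectrum of $\bH_1$ misses $J$ with positive probability, and so $\E D=\infty$.
\end{rem}

\subsection{Limiting distribution of the singular values}

The singular values of $\bG$ are the numbers $\sqrt{1-\varepsilon^2s}$, where $s$ runs over the eigenvalues of $\bS$. By \eqref{boundS} and \eqref{theta}, it is enough to study $\bS^0$. This is the Gram matrix of independent Gaussian entries with variances $\kappa(\lambda_i,\lambda_\ell)/N$. These variances depend on $i$, so the diagonal entries of its resolvent depend on the position $x$ of $\lambda_i$ in the window. The appropriate equation is
\begin{equation}\label{girko}
\boxed{\ z=\frac1{Z(x,z)}+\int_{J^c}\frac{\kappa(x,y)\,\rho(\dd y)}{1-\int_a^b\kappa(x',y)\,Z(x',z)\,\rho(\dd x')}\,,\qquad x\in[a,b].\ }
\end{equation}

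\begin{theorem}\label{thm:law}
Under the assumptions of this section, \eqref{girko} has exactly one continuous solution $Z(\cdot,z):[a,b]\to(-\infty,0)$ for each real $z<-\delta^{-2}$. Almost surely, the empirical eigenvalue distributions of $\bS$ and of $\bS^0$ converge weakly to the probability measure $r$ on $[0,4/\delta^2]$ determined by
\begin{equation}\label{defr}
Z(z):=\int\frac{r(\dd s)}{z-s}=\frac1{N_a^b}\int_a^bZ(x,z)\,\rho(\dd x).
\end{equation}
For $\rho$-almost every $x\in[a,b]$, the function $Z(x,\cdot)$ extends analytically to $\C\setminus[0,\infty)$, and \eqref{girko} and \eqref{defr} remain true there.
\end{theorem}

For $\bS^0$, this is a result of a classical type \cite{Girko,HLN}. We give a complete proof in Appendix~\ref{app:A}.

\subsection{Comparison with the scalar equation}

Define
\[
\sigma(y)=\int_a^b\kappa(x,y)\,\rho(\dd x),\qquad\tau(x)=\int_{J^c}\kappa(x,y)\,\rho(\dd y).
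\]
Equation~(3.9) of \cite{AB} asserts that
\begin{equation}\label{scalar}
z=\frac1{Z(z)}+\frac1{N_a^b}\int_{J^c}\frac{\sigma(y)\,\rho(\dd y)}{1-\sigma(y)Z(z)}\,.
\end{equation}
It is obtained there by writing $\bS^0$ as a sum of rank one matrices, one for each $\ell\in\cL$, and treating them as asymptotically free. The vectors that define these matrices are independent, but they are not isotropic. The effect is already visible in the second moment.

\begin{prop}\label{prop:false}
Suppose also that $\rho(J^c)>0$. Then the variance of $r$ is strictly larger than the variance prescribed by \eqref{scalar}. In particular, the Stieltjes transform of $r$ is not a solution of \eqref{scalar}.
\end{prop}

\begin{proof}
Put $c_n=\frac1{N_a^b}\int_{J^c}\sigma^n\,\dd\rho$. For a compactly supported law with mean $\mu$ and variance $v$, we have $1/Z(z)=z-\mu-v/z+O(z^{-2})$ at infinity. Hence \eqref{scalar} forces $\mu=c_1$ and $v=c_2$. On the other hand, Appendix~\ref{app:B} shows that $r$ has mean $c_1$ and variance
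\begin{equation}\label{variance}
c_2+\frac1{N_a^b}\int_a^b\big(\tau(x)-c_1\big)^2\rho(\dd x).
\end{equation}
Now $\tau''(x)=6\int_{J^c}(x-y)^{-4}\rho(\dd y)>0$, so $\tau$ takes the value $c_1$ at most twice. Since $\rho$ has no atoms, the last integral in \eqref{variance} is positive.
\end{proof}

\begin{rem}
Equation \eqref{scalar} is exact for a matrix that is close to $Y$ when $\Delta=b-a$ is small compared with $\delta$. Multiply each coordinate $W_{\ell i}/(\lambda_\ell-\lambda_i)$ of $Y$ by $|\lambda_\ell-\lambda_i|\,(\sigma(\lambda_\ell)/N_a^b)^{1/2}$. This factor lies between $(1+\Delta/\delta)^{-1}$ and $1+\Delta/\delta$, so the new matrix $\widetilde Y$ satisfies $\|\widetilde Y-Y\|_F\le(\Delta/\delta)\|Y\|_F$. Appendix~\ref{app:A} applies to $\widetilde Y^\dagger\widetilde Y$, with $\kappa(x,y)$ replaced by its average $\sigma(y)/N_a^b$ over the window. For this kernel, \eqref{girko} reduces to \eqref{scalar}.
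\end{rem}

\section{Conclusion \& Open problems}

The overlap distance formula comes from comparing the two equations \eqref{two}. The level spacing plays no role in this comparison, which is why the threshold $\varepsilon\sim N^{-1/2}$ is irrelevant at fixed margin. The same comparison controls the whole matrix $\bS$, and leads to \eqref{girko}.

Our large $N$ results keep $\delta>0$ fixed. We have not treated the case $\delta=0$, nor the extreme eigenvalues of $\bS$. It would be interesting to know how fast $\delta$ may shrink with $\varepsilon$. The condition $\varepsilon^2|\ln\delta|\ll1$, mentioned in a footnote of \cite{AB}, is not sufficient by itself. To see this, take $\bH_0$ in the GOE, $[a,b]=[-1,1]$ and $\delta=\varepsilon^3$, and let $N\to\infty$ before $\varepsilon\to0$. Then $\bH_1$ is a GOE matrix multiplied by $\sqrt{1+\varepsilon^2}$, which exceeds $1+\delta$ for small $\varepsilon$. By the semicircle law, $Q<P$ for large $N$, and so $D=\infty$.

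\appendix

\section{Proof of Theorem \ref{thm:law}}\label{app:A}

We use the usual Schur complement method. We work at $z=-t^2$ with $t>1/\delta$, where the equation is a contraction.

\smallskip
\emph{The limiting equation.} Let $\Omega=[a,b]\cup J^c$. Extend $\kappa$ to a symmetric kernel on $\Omega\times\Omega$, equal to $0$ on $[a,b]^2$ and on $(J^c)^2$. Consider the equation
\begin{equation}\label{fix}
m(x)=\Big(t+\int_\Omega\kappa(x,y)\,m(y)\,\rho(\dd y)\Big)^{-1},\qquad x\in\Omega .
\end{equation}
On bounded continuous functions $m\ge0$, with the supremum norm, the right side is a contraction of ratio at most $(t\delta)^{-2}<1$. So there is exactly one solution. Put $Z(x,-t^2)=-m(x)/t$ on $[a,b]$ and eliminate the values of $m$ on $J^c$. This turns \eqref{fix} into \eqref{girko}. The substitution is reversible, which proves existence and uniqueness.

\smallskip
\emph{The equation at finite $N$.} Let $A$ be the antisymmetric matrix indexed by $\cI\cup\cL$ with
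\[
A_{\ell i}=-A_{i\ell}=\frac{W_{\ell i}}{\lambda_\ell-\lambda_i}\qquad(\ell\in\cL,\ i\in\cI),
\]
and all other entries zero. Let $S=(t+A)^{-1}$. By block inversion, the $\cI\times\cI$ block of $S$ is $t(t^2+\bS^0)^{-1}$. Since $\langle f|(t+A)|f\rangle=t\|f\|^2$ for real $f$, we have $\|S\|\le1/t$ and $\langle f|S|f\rangle\ge0$. The same holds for the inverse $S^{(u)}$ of $t+A$ with row and column $u$ removed, which we pad with zeros.

Let $\xi$ be column $u$ of $A$. It is a centered Gaussian vector independent of $S^{(u)}$. Its covariance is $K={\rm diag}\big(\kappa(\lambda_u,\lambda_v)/N\big)_v$, so $\|K\|\le1/(N\delta^2)$. Schur's formula says that
\begin{equation}\label{schur}
S_{uu}=\big(t+\langle\xi|S^{(u)}|\xi\rangle\big)^{-1}
\end{equation}
and that $S-S^{(u)}$ has rank one. In particular $|\tr K(S-S^{(u)})|\le2/(Nt\delta^2)$.

Condition on $S^{(u)}$ and diagonalize the symmetric part of $K^{1/2}S^{(u)}K^{1/2}$. This shows that $\langle\xi|S^{(u)}|\xi\rangle-\tr KS^{(u)}$ has the law of $\sum_v\alpha_v(\gamma_v^2-1)$. Here the $\gamma_v$ are at most $N$ independent standard Gaussian variables, and $|\alpha_v|\le1/(Nt\delta^2)$. The sixth moment of this sum is $O(N^{-3})$, because a term with nonzero mean involves at most three distinct indices. Markov's inequality, a union bound over $u$ and the Borel--Cantelli lemma now give, almost surely,
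\begin{equation}\label{err1}
\max_u\Big|\langle\xi|S^{(u)}|\xi\rangle-\frac1N\sum_v\kappa(\lambda_u,\lambda_v)\,S_{vv}\Big|\to0 .
\end{equation}

\smallskip
\emph{Comparison.} We also have
\begin{equation}\label{err2}
\sup_{x\in\Omega}\Big|\frac1N\sum_v\kappa(x,\lambda_v)\,m(\lambda_v)-\int_\Omega\kappa(x,y)\,m(y)\,\rho(\dd y)\Big|\to0 .
\end{equation}
For each $x$, this holds because $\rho_N\to\rho$ and $\rho$ has no atoms. It is uniform because these functions of $x$ are Lipschitz on each component of $\Omega$ and vanish at infinity, both uniformly in $N$.

Let $M=\max_u|S_{uu}-m(\lambda_u)|$. Subtract \eqref{fix} from \eqref{schur} and use \eqref{err1} and \eqref{err2}. This gives $M\le(t\delta)^{-2}M+o(1)$, so $M\to0$. Thus, for each $z<-\delta^{-2}$, almost surely,
\begin{equation}\label{diag}
\max_{i\in\cI}\big|\big((z-\bS^0)^{-1}\big)_{ii}-Z(\lambda_i,z)\big|\to0 .
\end{equation}
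Averaging over $i$, we see that $\frac1P\tr(z-\bS^0)^{-1}$ tends to the right side of \eqref{defr}. So does $\frac1P\tr(z-\bS)^{-1}$. Indeed, by the resolvent identity the two differ by at most $z^{-2}P^{-1/2}\|\bS-\bS^0\|_F$, which tends to $0$ by \eqref{boundS} and \eqref{theta}.

We conclude with a standard criterion, which follows from compactness and the identity theorem. Probability measures on a fixed interval $[0,C]$ converge weakly if their Stieltjes transforms converge at every rational $z<-\delta^{-2}$. The spectra of $\bS$ and $\bS^0$ lie in $[0,w^2/\delta^2]$, and $\limsup w\le2$. The criterion therefore gives the convergence to $r$, its support and \eqref{defr}.

\smallskip
\emph{Analytic continuation.} The set $(a,b)\cap{\rm supp}\,\rho$ has full $\rho$-measure in $[a,b]$. For $x$ in this set, choose $i=i(N)\in\cI$ with $\lambda_i\to x$. Apply the criterion to the spectral measure of $\bS^0$ at the $i$th basis vector. By \eqref{diag}, $Z(x,\cdot)$ is the Stieltjes transform of a probability measure on $[0,4/\delta^2]$. By the criterion again, this measure depends continuously on $x$.

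The denominator inside the integral in \eqref{girko} has nonzero imaginary part if $z\notin\R$, and exceeds $1$ if $z<0$. This holds for all $y$ in the closure of $J^c$, and the denominator tends to $1$ as $|y|\to\infty$. It is therefore bounded away from $0$, locally uniformly in $z$. Both sides of \eqref{girko} and of \eqref{defr} are thus analytic on $\C\setminus[0,\infty)$, and they agree there by the identity theorem. \qed

\section{Derivation of the variance \eqref{variance}}\label{app:B}

Since $\|\bS^0\|\le w^2/\delta^2$ and $w$ has bounded moments, $\frac1P\E\tr(\bS^0)^n$ converges to the $n$th moment of $r$. Put $\kappa_{i\ell}=\kappa(\lambda_i,\lambda_\ell)/N$ for $i\in\cI$ and $\ell\in\cL$. Then $\E\tr\bS^0=\sum_{i,\ell}\kappa_{i\ell}$, and the three pairings in Wick's formula give
\[
\E\tr(\bS^0)^2=\sum_i\Big(\sum_\ell\kappa_{i\ell}\Big)^2+\sum_\ell\Big(\sum_i\kappa_{i\ell}\Big)^2+\sum_{i,\ell}\kappa_{i\ell}^2 .
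\]
The last sum is at most $\delta^{-4}$. Divide by $P$ and let $N\to\infty$, as in the proof of Theorem~\ref{thm:D}. We obtain
\[
\int s\,r(\dd s)=\frac1{N_a^b}\int_a^b\tau\,\dd\rho=c_1,\qquad
\int s^2\,r(\dd s)=\frac1{N_a^b}\int_a^b\tau^2\,\dd\rho+c_2 ,
\]
and \eqref{variance} follows. Up to the normalization of $\bS$, this second moment already appears in \cite[Appendix~B]{AB}. That computation agrees with Theorem~\ref{thm:law}, and not with \eqref{scalar}.

\end{document}
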